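# Allocation-Invariant Estimands and the Exact Price of Flexibility in Master Protocol Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The entire concurrently eligible (ECE) estimand of Qian et al. (2024) keeps its meaning when randomization ratios change in ways that nobody planned. Its inference theory, however, treats the ratios as fixed. We determine what inference is possible when they depend on accumulating data through an unknown rule and the treatment effect may vary between enrollment windows. For any finite set of possible designs, we characterize exactly the attainable local asymptotic minimax lengths of confidence sets. The characterization shows that no allocation-invariant weighting of the windows allows the cost-free design changes of classical adaptive trials. In particular, suppose a valid test of the ECE effect is the usual Wald test whenever the trial runs as planned. Then it gains no power from a more favorable allocation, and it has zero local power after a less favorable one. We construct intervals that are valid under every rule and any working model, and prove that they are optimal when the working models are consistent. Their boundary solves an inverse first-passage problem. Over a given range of variances, the freedom to change randomization ratios costs the ECE estimand exactly as much as the freedom to stop at will.

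## 1 Introduction

### 1.1 Background

Arms enter and leave a master protocol trial, and each such event changes the assignment probabilities of the remaining arms. Qian et al. (2024) observed that the population of individuals actually assigned to two arms therefore cannot be specified in advance. They proposed the ECE population, which consists of everyone who could have been assigned to either arm and does not depend on the randomization ratio. They also showed that augmented inverse probability weighting (AIPW) estimates the ECE effect efficiently. Later work treats re-enrollment (Wan et al., 2026), nonconcurrent data (Qian et al., 2026) and competing populations (Bofill Roig et al., 2026).

The efficiency theory assumes that the assignment probabilities are fixed functions of baseline variables. In practice, the decision to add or drop an arm often follows an interim analysis that involves the shared control. The changes that motivate the estimand are thus often the ones its theory does not cover.

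### 1.2 Two open questions

*1. Can the ECE estimand be kept, at no cost, when the design changes?*

For a constant treatment effect, the conditional error principle (Müller and Schäfer, 2001, 2004) lets investigators use the planned test if nothing changes and a valid, useful test after any change. We show that this fails for the ECE effect. Flexibility is free exactly when the estimand reweights the windows so as to cancel the change in variance (Corollary 1), and an allocation-invariant estimand cannot do that. Theorem 3 gives the exact consequences of keeping the planned analysis.

*2. If there is a cost, what is the best possible inference?*

Theorem 2 reduces this question, over all procedures, to a convex program with one function of one real variable for each possible design. Theorem 4 solves the program when the trial may change freely within a range of variances. The solution is an explicit interval, whose validity needs no assumption on the rule or the working models (Theorem 1).

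### 1.3 Prior work

Unadjusted tests can exceed their level after adaptation (Proschan and Hunsberger, 1995; Graf and Bauer, 2011). The standard remedies combine standardized stagewise statistics or preserve conditional error rates (Bauer and Köhne, 1994; Fisher, 1998; Cui et al., 1999; Lehmacher and Wassmer, 1999). They have been extended to response-adaptive allocation (Robertson and Wason, 2019) and to added arms (Burnett et al., 2024). Adaptive weighting (Hadad et al., 2021) is a related device. When effects vary over time, these methods address an intersection hypothesis or an average with design-dependent weights. Nuisance parameters are known to complicate the conditional error principle (Posch et al., 2004; Gutjahr et al., 2011). Here the nuisance parameter is the way the effect divides between past and future windows.

For the unweighted average effect, Li and Zhao (2026) prove asymptotic normality when the conditional variance stabilizes. Shen et al. (2026) develop efficiency theory under a directional stability condition, and Hirano and Porter (2023) give limit experiments for batched designs. Without stability, one can use repeated confidence intervals (Jennison and Turnbull, 1989) or confidence sequences and their variants (Howard et al., 2021; Mathis and Waudby-Smith, 2026). Kirichenko and Grünwald (2020) give minimax rates under optional stopping. We know of no earlier exact efficiency bound for an average of time-varying effects under an unknown adaptation rule.

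Several of our tools are borrowed. Continuing a statistic by simulation is a randomized form of the conditional rejection probability (Müller and Schäfer, 2004; Koning and van Meer, 2025). The lower bound uses a diffuse prior, as in the Hunt–Stein and local asymptotic minimax theorems. Our boundary solves a discrete inverse first-passage problem (Anulova, 1980; Ekström and Janson, 2016). Comparisons of mass under alternating smoothing and truncation appear in De Masi et al. (2019) and Klump and Kolb (2023).

### 1.4 Outline of the article

Section 2 describes two trials. Section 3 defines the designs and estimands, and Section 4 gives the methods. Section 5 states the theorems, Section 6 evaluates them numerically, and Section 7 gives recommendations. All proofs are in the Supplement.

## 2 Real and Stylized Trials

### 2.1 The ratio change in SIMPLIFY

The SIMPLIFY trial (Mayer-Hamblett et al., 2023) compared continuing therapy with discontinuing hypertonic saline (HS) or dornase alfa (DA). For individuals taking both, the probabilities of these three arms changed from $(1/2,1/4,1/4)$ to $(1/2,3/8,1/8)$ (Qian et al., 2024, Table 1). One decision thus raised the precision of the HS comparison and lowered that of the DA comparison.

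That decision responded to enrollment rates, and our results do not call the published analysis into question. We use these probabilities to ask what would follow if such a decision could have depended on outcomes.

### 2.2 A stylized trial

Two arms share a platform with many others, so each has a small assignment probability. After any enrollment window, a committee may close all the other arms and randomize the remaining individuals equally between the two. The ECE population and the end date are the same whatever the committee does. Nevertheless, trials of this kind turn out to be as difficult as trials in which the committee may stop the comparison itself.

## 3 Estimand

### 3.1 Randomization procedure

Fix two of the $J$ arms, $j$ and $k$. Window $t=1,\dots,K$ enrolls $n_t=nw_t$ individuals who meet the eligibility criteria for both, where $w_t>0$ and $\sum_tw_t=1$. The vectors $(W_i,Y_i^{(1)},\dots,Y_i^{(J)})$ of baseline variables and potential outcomes are independent, with law $P_t$ in window $t$. Outcomes lie in $[-1,1]$. The laws $P=(P_1,\dots,P_K)$ are otherwise unrestricted. We observe $W_i$, the assignment $A_i$ and $Y_i=Y_i^{(A_i)}$.

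An *allocation* $\pi=(\pi_1(Z),\dots,\pi_J(Z))$ gives the assignment probabilities as functions of a component $Z$ of $W$. It is *open* if $\pi_j$ and $\pi_k$ are bounded away from zero, and *closed* if one of them is identically zero. A *path* $d=(\pi^1,\dots,\pi^K)$ has one open or closed allocation for each window. Let $\mathcal D$ be the finite set of paths the trial might follow. All begin with the same open allocation.

**Assumption 1 (Flexible randomization).** *Before window $t$, a rule selects $\pi^t$ from the earlier data and from outside information that is independent of the individuals above. The resulting path $D$ belongs to $\mathcal D$. Given the past and the vectors of window $t$, the assignments in that window are independent, and $A_i=a$ with probability $\pi^t_a(Z_i)$.*

The analyst observes $D$ but does not know the rule. A subscript $d$ on a probability or expectation refers to the rule that always follows $d$.

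### 3.2 Population and treatment effect

Let $\tau_t=\tau(P_t)=E_{P_t}(Y^{(j)}-Y^{(k)})$. To compare estimands, give window $t$ a weight $\lambda_t=\lambda_t(\pi^1,\dots,\pi^t)$. We take $\lambda_1=1$, $\lambda_t>0$ in open windows and $\lambda_t=0$ in closed windows. Define

$$
\Delta_d(P)=\frac1{N_d}\sum_t\lambda_tn_t\tau_t,\qquad N_d=\sum_t\lambda_tn_t .
$$

The **ECE effect** has $\lambda_t=1$ in every open window. It is the contrast $\theta_{jk}-\theta_{kj}$ of Qian et al. (2024), with window sizes treated as fixed as in Bofill Roig et al. (2026). When allocations do not depend on $Z$, the population actually assigned to $j$ or $k$ has $\lambda_t\propto\pi_j^t+\pi_k^t$.

We call a trial *ratio-only* if all its allocations are open. Its ECE effect is then one number, $\Delta(P)=\sum_tw_t\tau_t$, whatever the rule does.

### 3.3 Validity and length

Efficiency is assessed near a fixed law $P$. Neither the data nor the estimands involve the joint law of the potential outcomes given $W$, so we take them to be conditionally independent under $P$. Let

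$$
\mathcal N_n(R)=\{Q:\ |dQ_t/dP_t-1|\le R/\sqrt n\ \text{ for all }t\}.
$$

A confidence set $C$ may depend, jointly measurably, on all the data, on $D$ and on an independent random seed. Fix $\alpha\in(0,1)$. We call $C$ *valid at $P$* if, for every $R$,

$$
\liminf_{n\to\infty}\ \inf_{Q\in\mathcal N_n(R)}\ \inf_{\text{rules}}\ \Pr\{\Delta_D(Q)\in C\}\ge1-\alpha .
$$

Write $|C|_n=N_D\,\mathrm{Leb}(C)/\sqrt n$. The local worst-case length on path $d$ is

$$
\Lambda_d(C)=\lim_{R\to\infty}\limsup_{n\to\infty}\sup_{Q\in\mathcal N_n(R)}E_{Q,d}\min(|C|_n,R).
$$

**Definition (Attainable lengths).** *A vector $\ell=(\ell_d)_{d\in\mathcal D}$ of positive numbers is attainable if some $C$ that is valid at $P$ has $\Lambda_d(C)\le\ell_d$ for every $d$.*

In a ratio-only trial with $\Delta(P)=0$, a test of $\Delta\le0$ is valid at $P$ if the following holds for every $R$. Its largest rejection probability, over all rules and all $Q\in\mathcal N_n(R)$ with $\Delta(Q)\le0$, is at most $\alpha+o(1)$.

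## 4 Estimation Methods

### 4.1 Augmented inverse probability weighting

Let $\hat\mu_{ia}$ be a working model for arm $a$, with values in $[-1,1]$, fitted to the individuals who precede $i$. It may use other arms and earlier windows. For $i$ in an open window $t$, put

$$
\xi_i=\frac{I(A_i=j)\{Y_i-\hat\mu_{ij}(W_i)\}}{\pi^t_j(Z_i)}-\frac{I(A_i=k)\{Y_i-\hat\mu_{ik}(W_i)\}}{\pi^t_k(Z_i)}+\hat\mu_{ij}(W_i)-\hat\mu_{ik}(W_i).
$$

Let $\hat\tau_t$ be the mean of $\xi_i$ in window $t$. With sums over open windows, define

$$
\hat\Delta=\frac1{N_D}\sum_t\lambda_tn_t\hat\tau_t,\qquad
\hat V=\frac1n\sum_t\lambda_t^2\sum_{i\in t}(\xi_i-\hat\tau_t)^2,\qquad
M_n(\delta)=\frac{N_D(\hat\Delta-\delta)}{\sqrt n}.
$$

### 4.2 Naive method

Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_{\alpha/2}$. The Wald interval is $\{\delta:|M_n(\delta)|\le z\hat V^{1/2}\}$, and the Wald test rejects when $M_n(0)>z_\alpha\hat V^{1/2}$. Both are correct on a fixed path. Under a general rule, the variance still to come can depend on the error already made, so the normal approximation can fail.

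### 4.3 The continuation interval

Throughout, $\zeta$ is standard normal, $B$ is a standard Brownian motion, and

$$
H_vf(m)=Ef(m+\sqrt v\,\zeta).
$$

Choose variances $0<v_1<\dots<v_L$ and desired lengths $\ell_1,\dots,\ell_L>0$. Start from $f_L\equiv1$ and compute, for $l=L,\dots,1$,

$$
b_l=\sup\Big\{b:\int_{-b}^bf_l\le\ell_l\Big\},\qquad u_l^*=f_l\,1_{[-b_l,b_l]},\qquad f_{l-1}=H_{v_l-v_{l-1}}u^*_l, \tag{1}
$$

where $v_0=0$ and $b_l=\infty$ is allowed. By the Markov property, $u_l^*(m)$ is the probability that $|B(v_{l'})|\le b_{l'}$ for all $l'\ge l$, given $B(v_l)=m$. Put

$$
\Gamma(v,\ell)=f_0(0)=\Pr\{|B(v_l)|\le b_l\text{ for all }l\}. \tag{2}
$$

Recursion (1) is an inverse first-passage problem in reversed time: mass diffuses, and the boundary is placed so that a prescribed amount survives.

At the end of the trial, let $\tilde V=\min(\hat V,v_L)$ and draw an independent Brownian motion $B'$. The **continuation interval** is

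$$
C^*=\big\{\delta:\ |M_n(\delta)+B'(v_l-\tilde V)|\le b_l\ \text{ for every }l\ge1\text{ with }v_l\ge\tilde V\big\}. \tag{3}
$$

It is the intersection of the repeated confidence intervals that would be seen if the trial were continued by simulation. Computing it requires at most $L$ normal random numbers.

## 5 Asymptotic Theory

### 5.1 Validity under every rule

**Theorem 1.** *Under Assumption 1, uniformly over all laws, rules and working models,*

$$
\Pr(\Delta_D\notin C^*,\ \hat V\le v_L)\le1-\Gamma(v,\ell)+o(1).
$$

*Moreover, $E(|C^*|_n\mid\text{data})\le\ell_l$, where $l\ge1$ is the smallest index with $v_l\ge\tilde V$.*

### 5.2 The efficiency bound

Let $m_{ta}(W)$ and $\sigma^2_{ta}(W)$ be the conditional mean and variance of $Y^{(a)}$ under $P_t$. For open $\pi$, define

$$
s_t^2(\pi)=w_t\left[E_{P_t}\Big\{\frac{\sigma_{tj}^2(W)}{\pi_j(Z)}+\frac{\sigma_{tk}^2(W)}{\pi_k(Z)}\Big\}+\mathrm{Var}_{P_t}\{m_{tj}(W)-m_{tk}(W)\}\right].
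$$

Set $s_t(\pi)=0$ for closed $\pi$. Then $V_d=\sum_t\lambda_t^2s_t^2(\pi^t)$ is the semiparametric variance bound on the fixed path $d$, on the scale of $M_n$.

**Assumption 2 (Nondegeneracy and consistency).** *Every open allocation has $s_t(\pi)>0$. Under $P$, on each fixed path and for $a=j,k$,*

$$
\frac1n\sum_{t\text{ open}}\sum_{i\in t}E\{\hat\mu_{ia}(W_i)-m_{ta}(W_i)\}^2\to0 .
$$

Assumptions 1–2 are in force from here on. Consistency is needed only to make the AIPW statistic efficient. The lower bounds apply to all procedures.

Let $\psi=(\psi_d)_{d\in\mathcal D}$ be Borel functions from $\mathbb R$ to $[0,1]$. One may read $\psi_d(m)$ as the chance of covering the estimand when the path is $d$ and the estimation error is $m$. Set $u_d=\psi_d$ for complete paths. For an initial segment $\nu$ of length $t-1$, set

$$
u_\nu=\min_\pi H_{\lambda_t^2s_t^2(\pi)}\,u_{(\nu,\pi)}, \tag{4}
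$$

where the minimum is pointwise and runs over the allocations that can follow $\nu$ in $\mathcal D$. Define

$$
\mathcal G(\psi)=u_\emptyset(0),\qquad
\mathcal G^*(\ell)=\sup\Big\{\mathcal G(\psi):\int\psi_d\le\ell_d\text{ for all }d\Big\}. \tag{5}
$$

The functional $\mathcal G$ is concave, so (5) is a convex program.

**Theorem 2 (Exact efficiency bound).** *The supremum in (5) is attained. The lengths $\ell$ are attainable if and only if $\mathcal G^*(\ell)\ge1-\alpha$. They are then attained by sets that use the data only through $\hat\Delta$ and $D$.*

The attaining sets are calibrated to the numbers $s_t(\pi)$. If $\mathcal D=\{d\}$, the theorem gives the Wald length $2z\sqrt{V_d}$. In general, it shows that separate use of the stagewise estimates, as in a combination test, cannot improve on the AIPW estimate.

**Corollary 1 (When flexibility is free).** *The Wald lengths $\ell_d=2z\sqrt{V_d}$ are attainable if and only if $V_d$ is the same for all $d\in\mathcal D$.*

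Suppose two open paths differ in one window only, and their values of $s_t$ there differ. Then no weights that are common to the two paths make $V_d$ constant. By contrast, the weights $\lambda_t=s_t(\pi^t_{\rm planned})/s_t(\pi^t)$ make it constant in every ratio-only trial. These are the weights of the classical inverse normal method, and they depend on the randomization ratio. The conflict disappears for a constant effect, because all weights then give the same estimand.

### 5.3 Keeping the planned analysis

Let $K=2$ and $\mathcal D=\{d_0,d_1\}$, where $d_0$ is the plan, $d_1$ is the changed design, and both are open. Write $s_1$ for $s_1(\pi^1)$. Write $s$ and $s'$ for the values of $s_2$ on $d_0$ and $d_1$. Give the second window weight $1$ on $d_0$ and weight $\lambda$ on $d_1$. Put $V_0=s_1^2+s^2$ and $r=\lambda s'/s$.

**Theorem 3 (Failure of the conditional error principle).**

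*(a) The lengths $(2z\sqrt{V_0},\,\ell)$ are attainable if and only if*

$$
\ell\ge2z\sqrt{V_0}\,\max(1,r).
$$

*For the remaining parts, take the ECE effect ($\lambda=1$) and let $\Delta(P)=0$. Consider a test that equals the Wald test on $d_0$, and laws $Q_n\in\mathcal N_n(R)$ with $\sqrt n\,\Delta(Q_n)\to\theta$.*

*(b) If the test is valid at $P$, its power on $d_1$ is at most $\Phi(\theta/\sqrt{V_0}-z_\alpha)+o(1)$, which is the power on $d_0$. This bound is attained when $s'\le s$.*

*(c) If the test is valid at $P$ and $s'>s$, its power on $d_1$ tends to zero, for every $\theta$.*

*(d) Let $s'>s$ and $\tau_1=\tau_2=0$, and fix $x_0\in\mathbb R$. Require validity only under the single known rule that changes the design when $\sqrt n\,w_1\hat\tau_1\le x_0$. The probability of changing the design and rejecting still tends to zero under $Q_n$.*

For the ECE effect, then, the individuals freed by dropping another arm add no precision. Adding an arm lengthens the whole interval by the factor $s'/s$, as though the completed window had lost precision too. Part (d) shows that pre-specifying the rule does not in general rescue the test.

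The reason is that any law for the second window is compatible with the null hypothesis, since the first window can offset it. Every conditional power is therefore also a conditional type I error.

### 5.4 Optimality of the continuation interval

The alternative to keeping the planned analysis is to spread the cost over all paths. Fix $0<v_-<v_+$ and a continuous, positive, nondecreasing function $\ell(\cdot)$ on $[v_-,v_+]$. The main example is $\ell(v)=2c\sqrt v$. Define

$$
\Gamma^*(\ell)=\inf\ \Gamma\big(v,(\ell(v_1),\dots,\ell(v_L))\big),
$$

where the infimum is over all finite grids in $[v_-,v_+]$.

**Theorem 4 (Solution of the program).**

*(a) Let $d_K\in\mathcal D$ be open in every window, and let $v_t$ be the sum of the first $t$ terms of $V_{d_K}$. Suppose that, for each $t<K$, some $d_t\in\mathcal D$ first departs from $d_K$ in window $t+1$. Then, for any vector of lengths,*

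$$
\mathcal G^*(\ell)\le\Gamma\big(v,(\ell_{d_1},\dots,\ell_{d_K})\big).
$$

*Equality holds if $\mathcal D=\{d_1,\dots,d_K\}$ and each $d_t$ is closed after window $t$.*

*(b) If $\Gamma^*(\ell)>1-\alpha$, one continuation interval attains the lengths $\ell(V_d)$ in every trial with all $V_d\in[v_-,v_+]$. Its grid and boundary do not depend on $K$, $\mathcal D$ or $P$.*

*(c) If $\Gamma^*(\ell)<1-\alpha$, there is a ratio-only trial with all $V_d\in[v_-,v_+]$ in which no procedure attains these lengths for the ECE effect. There is also such a trial in which the only possible change is to close the comparison.*

The same threshold thus governs ratio changes alone, optional stopping alone, and all changes together. In particular, once a procedure (3) has been calibrated for stopping, ratio changes within its variance range need no further adjustment.

**Corollary 2 (Unbounded price of invariance).** *Let $c_\alpha(\rho)$ be the infimum of those $c$ for which the lengths $2c\sqrt{V_d}$ are attainable for the ECE effect in every ratio-only trial with all $V_d\in[1,\rho]$. As $\rho\to\infty$,*

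$$
c_\alpha(\rho)=\{1-\alpha+o(1)\}\sqrt{2\log\log\rho}.
$$

The factor $1-\alpha$ arises because expected length credits a procedure for spending its error probability on empty sets.

A constant effect incurs no such price. The weights $\lambda_t\propto\sqrt{w_t}/s_t(\pi^t)$ make $V_d$ constant, and they give an interval of half-length $z/\{\sqrt n\sum_tw_t^{3/2}/s_t\}$. By Hölder's inequality, this never exceeds the ECE Wald half-length $z(\sum_ts_t^2/n)^{1/2}$.

## 6 Results

Take two windows of equal size, with a common conditional variance and no effect modification by covariates. Then $s_t^2(\pi)\propto1/\pi_j+1/\pi_k$. Suppose the plan is to keep the first allocation. By Theorem 3(a), the best length after a change is the Wald length for the changed design multiplied by

$$
\max(1,r)\sqrt{2/(1+r^2)}.
$$

**Table 1.** Exact length inflation after one change, when the Wald length is kept on the planned path. The first two rows use the SIMPLIFY probabilities in this hypothetical setting.

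| Change in $(\pi_j,\pi_k)$ | $s'/s$ | ECE population | Assigned population | $\lambda=s/s'$ |
|---|---|---|---|---|
| HS: $(1/4,1/2)\to(3/8,1/2)$ | 0.882 | 1.061 | 1.014 | 1 |
| DA: $(1/4,1/2)\to(1/8,1/2)$ | 1.291 | 1.118 | 1.036 | 1 |
| Three arms added: $(1/2,1/2)\to(1/5,1/5)$ | 1.581 | 1.195 | 1.195 | 1 |

For Theorem 4(a), consider a comparison that may close halfway, so that $v=(1,2)$. Take $\ell_t=2c\sqrt{v_t}$ and $\alpha=0.05$. Solving (1)–(2) gives $c\approx2.12$, with $b_1\approx2.25$ and $b_2\approx3.00$. The boundary of Pocock (1977) gives $c=2.178$, and the Wald value $1.96$ is unattainable by any procedure.

## 7 Summary and Recommendations

When effects may vary over time, invariance of the estimand and cost-free flexibility of the design cannot both be had. A protocol that targets the ECE effect and permits outcome-dependent changes should provide for them in the primary analysis from the start. It can list the possible designs and use (5), or state a range of variances and use (3). The zero-power conclusion of Theorem 3 depends on the planned test using all of $\alpha$. Holding back any part of $\alpha$ restores positive power, by the union bound.

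The results have limits.

- They assume bounded outcomes and independent assignments within windows, so permuted blocks are not covered.
- Coverage is averaged over the paths the rule might select. Gao et al. (2026) discuss the conditional alternative.
- The continuation interval is randomized and can be empty, so its seed should be fixed in advance and concealed.
- The extremal ratio-only trials in Theorem 4(c) use small assignment probabilities. For a given list of moderate changes, the exact cost is the one in Theorem 2 and can be smaller.

---

# Supplementary Material

## S1 Technical proofs

Write $M_n=M_n(\Delta_D)$, with $\Delta_D$ evaluated at the true law. Generating each assignment from an independent uniform variable places all paths on one probability space. For any rule and any event $E$ determined by the data and the seed,

$$
\Pr(E)=\sum_{d\in\mathcal D}\Pr\nolimits_d(E,\ \text{the rule follows }d). \tag{S1}
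$$

### S1.1 Proof of Theorem 1

By Assumption 1, $E(\xi_i\mid\text{past})=\tau_t$ for $i$ in an open window $t$, whatever the working models. The weights are predictable. Hence

$$
M_n=n^{-1/2}\sum_t\lambda_t\sum_{i\in t}(\xi_i-\tau_t)
$$

is the last value of a martingale whose increments are bounded by a constant times $n^{-1/2}$. Let $[M]$ be the sum of its squared increments. Then

$$
[M]-\hat V=\sum_t\lambda_t^2w_t(\hat\tau_t-\tau_t)^2,
$$

which has expectation $O(1/n)$. All constants depend only on $\mathcal D$, the $w_t$ and the weights.

Put $\eta=n^{-1/4}$. Outside an event of probability $o(1)$, noncoverage with $\hat V\le v_L$ implies

$$
|M_n+B'(v_l-x)|>b_l\quad\text{for some }l\text{ and some }x\in[0,v_l]\text{ with }|x-[M]|\le\eta. \tag{S2}
$$

The probability of (S2) depends only on the law of the martingale.

We use the Skorokhod embedding (Kallenberg, 2002, Theorem 14.16). It represents a martingale started at zero as $B(T_1),\dots,B(T_n)$ for increasing stopping times $T_i$. The conditional mean of each time increment is the conditional second moment of the martingale increment. Its conditional second moment is at most a constant times the conditional fourth moment of that increment.

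Both $T_n$ and $[M]$ therefore differ from the sum of the conditional second moments by martingales of variance $O(1/n)$. So $\Pr(|T_n-[M]|>\eta)\to0$. By the strong Markov property, we may take $B'(\cdot)=B(T_n+\cdot)-B(T_n)$. Then $M_n+B'(v_l-x)=B(v_l+T_n-x)$, and (S2) has probability at most

$$
\Pr\Big\{\sup_{|y-v_l|\le2\eta}|B(y)|>b_l\text{ for some }l\Big\}+o(1).
$$

By continuity of $B$, this tends to $1-\Gamma(v,\ell)$.

Given the data, a point $\delta$ belongs to $C^*$ with probability $H_{v_l-\tilde V}u^*_l(M_n(\delta))$, where $l$ is as in the theorem. By Fubini's theorem, $E(|C^*|_n\mid\text{data})=\int u_l^*\le\ell_l$. ∎

### S1.2 Local expansions

For an open allocation $\pi$ in window $t$, let $\phi_{t,\pi}$ be $\xi_i-\tau(P_t)$ with each $\hat\mu_{ia}$ replaced by $m_{ta}$. Then $w_tE_P\phi_{t,\pi}^2=s_t^2(\pi)$. When the true law is $Q$, define

$$
X_t=n^{-1/2}\sum_{i\in t}\phi_{t,\pi^t}(W_i,A_i,Y_i),\qquad
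\varepsilon_t=\lambda_t\big[X_t-\sqrt n\,w_t\{\tau(Q_t)-\tau(P_t)\}\big].
$$

In closed windows, set $X_t=\varepsilon_t=0$.

**Lemma S1.** *Fix $R$.*

*(a) On a fixed path, the data laws under any two sequences in $\mathcal N_n(R)$ are mutually contiguous.*

*(b) Uniformly over $Q\in\mathcal N_n(R)$ and rules, $M_n=\sum_t\varepsilon_t+o_p(1)$ and $\hat V=V_D+o_p(1)$.*

*(c) With the same uniformity, the conditional law of $\varepsilon_t$ given the past is within $o(1)$ of $N(0,\lambda_t^2s_t^2(\pi^t))$ in the bounded Lipschitz metric.*

**Proof.** The density ratio for one individual has mean one and is uniformly $1+O(n^{-1/2})$. The likelihood ratio of the sample therefore has a bounded second moment, which gives (a).

Under $P$ on a fixed path, $M_n-\sum_t\varepsilon_t$ is a martingale whose variance tends to zero by Assumption 2. The same assumption and the law of large numbers give $\hat V\to V_d$ in probability. Both remainders are statistics that do not involve $Q$, so (a) and (S1) give (b).

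AIPW terms are unbiased for any fixed working model, so $E_Q\phi_{t,\pi}=\tau(Q_t)-\tau(P_t)$. Given the past, $\varepsilon_t$ is thus a normalized sum of bounded, centered, independent and identically distributed terms. Its variance tends uniformly to $\lambda_t^2s_t^2(\pi^t)$, and the central limit theorem gives (c). ∎

We also need explicit submodels. Put

$$
g_{t,\pi}=m_{tj}-m_{tk}-\tau_t+\frac{Y^{(j)}-m_{tj}}{\pi_j}-\frac{Y^{(k)}-m_{tk}}{\pi_k}.
$$

Let the vector $g_t$ be a basis, in $L^2(P_t)$, of the span of these functions over the open allocations possible in window $t$. It is bounded and has the form

$$
g_t=g^0(W)+g^j(W,Y^{(j)})+g^k(W,Y^{(k)}),
$$

with $Eg^0=0$ and $E(g^j\mid W)=E(g^k\mid W)=0$. Define $dQ^h_t=(1+h_t^Tg_t/\sqrt n)\,dP_t$.

By conditional independence, the likelihood ratio of one observation is $1+h_t^T\bar g/\sqrt n$, where

$$
\bar g=g^0+I(A=j)g^j+I(A=k)g^k .
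$$

For an open $\pi$, the matrix $\mathcal I_t=w_tE(\bar g\bar g^T)$ is positive definite, because $E(h^T\bar g)^2\ge\inf\min(\pi_j,\pi_k)\,E(h^Tg_t)^2$.

Write $g_{t,\pi}=\beta^Tg_t$, so that $\phi_{t,\pi}=\beta^T\bar g$. Direct calculation gives

$$
E(\phi_{t,\pi}\bar g)=E\{(m_{tj}-m_{tk})g^0\}+E(Y^{(j)}g^j)-E(Y^{(k)}g^k)=E\{(Y^{(j)}-Y^{(k)})g_t\}.
$$

It follows that $\sqrt n\,w_t\{\tau(Q_t^h)-\tau(P_t)\}=\beta^T\mathcal I_th_t$ exactly. With $\hat h_t=\mathcal I_t^{-1}n^{-1/2}\sum_{i\in t}\bar g_i$, we obtain

$$
\varepsilon_t=\lambda_t\beta^T\mathcal I_t(\hat h_t-h_t),\qquad\beta^T\mathcal I_t\beta=s_t^2(\pi). \tag{S3}
$$

Call the choice $h_t=x\beta/s_t^2(\pi)$ the *$\pi$-tilt by $x$*. It moves $\sqrt n\,w_t\tau_t$ by exactly $x$. Under $P$ and allocation $\pi$, its log-likelihood ratio converges in law to $N(-\kappa^2/2,\kappa^2)$ with $\kappa=|x|/s_t(\pi)$.

**Lemma S2.** *Fix a window and an open allocation, and let $O$ be the data of that window. Draw $h_t$ uniformly from the cube $\Theta$ with half-side $h_0$. The total variation distance between the law of $(O,\hat h_t-h_t)$ and the product of the law of $O$ with $N(0,\mathcal I_t^{-1})$ tends to zero as $n\to\infty$ and then $h_0\to\infty$.*

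**Proof.** Drop the subscript $t$. Let $\mathcal L(h)$ be the likelihood ratio of $O$, and put

$$
\tilde{\mathcal L}(h)=\exp(h^T\mathcal I\hat h-h^T\mathcal Ih/2).
$$

For each $h$, Taylor expansion gives $\mathcal L(h)-\tilde{\mathcal L}(h)\to0$ in $P$-probability. Since $\bar g$ is bounded, both have second moments bounded uniformly in $n$ and $h\in\Theta$. Hence $\int_\Theta E_P|\mathcal L-\tilde{\mathcal L}|\,dh\to0$.

Let $\gamma$ be the $N(0,\mathcal I^{-1})$ density, so that $\tilde{\mathcal L}(h)=c(O)\gamma(\hat h-h)$ for some function $c$. Put $p(O)=\int_\Theta\gamma(\hat h-h)\,dh$. Take densities relative to the law of $O$ under $P$ and Lebesgue measure.

Up to $o(1)$ in $L^1$, the joint density of $(O,h)$ is $c\,\gamma(\hat h-h)1_\Theta(h)/|\Theta|$. Likewise, the marginal density $q$ of $O$ is $cp/|\Theta|$. The product law in the lemma corresponds to the density $q\,\gamma(\hat h-h)$. Its $L^1$ distance from the joint density is

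$$
E_P\Big\{\frac c{|\Theta|}\int\gamma(\hat h-h)\,|1_\Theta(h)-p|\,dh\Big\}+o(1)=2E_P\{q(1-p)\}+o(1).
$$

Under the marginal law, $\hat h$ converges in law to $h+\zeta_1$, where $\zeta_1$ has density $\gamma$ and is independent of $h$. The right side therefore tends to $2\Pr(h+\zeta_1-\zeta_2\notin\Theta)$, with $\zeta_2$ an independent copy of $\zeta_1$. This vanishes as $h_0\to\infty$. ∎

### S1.3 Proof of Theorem 2

**Properties of $\mathcal G$.** A *Gaussian rule* chooses $\pi^t$ as a Borel function of $e_1,\dots,e_{t-1}$, after which $e_t$ is drawn from $N(0,\lambda_t^2s_t^2(\pi^t))$. Backward induction in (4) gives

$$
\mathcal G(\psi)=\min_{\text{Gaussian rules}}E\,\psi_D\Big(\sum_te_t\Big). \tag{S4}
$$

For each Gaussian rule, the measure $\Pr(D=d,\sum_te_t\in\cdot)$ is bounded by $N(0,V_d)$. So each expectation in (S4) is weak-* continuous in $\psi$, and $\mathcal G$ is weak-* upper semicontinuous. The feasible set in (5) is weak-* compact in $(L^\infty)^{\mathcal D}$, so the supremum is attained.

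The same bound shows that $\mathcal G$ is continuous in $L^1$. Also, $\mathcal G(\psi/\kappa)=\mathcal G(\psi)/\kappa$, which gives

$$
\mathcal G^*(\kappa\ell)\le\kappa\,\mathcal G^*(\ell)\qquad(\kappa\ge1). \tag{S5}
$$

**Necessity.** Let $C$ be valid at $P$ with $\Lambda_d(C)\le\ell_d$. Draw $h_1,\dots,h_K$ independently as in Lemma S2, and choose $R\ge h_0$ so that every $Q^h$ lies in $\mathcal N_n(R)$. Let $\overline{\Pr}_d$ be probability on the fixed path $d$, averaged over $h$. On that path, $C$ covers $\Delta_d(Q^h)$ exactly when $\sum_t\varepsilon_t$ belongs to

$$
F_d=\Big\{\sum_t\lambda_tX_t+N_d\{\Delta_d(P)-\delta\}/\sqrt n:\ \delta\in C\Big\}.
$$

This set has measure $|C|_n$. It is determined by the data and the seed, and does not involve $h$.

Replace $F_d$ by the empty set when $|C|_n>R$. This happens with probability at most $\ell_d/R+o(1)$. Define

$$
\psi_{n,d}(m)=\overline{\Pr}_d(m\in F_d).
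$$

By Fubini's theorem, $\int\psi_{n,d}\le\ell_d+o(1)$.

Choose a Gaussian rule attaining (S4) for $\psi_n$, and let $E_d$ be the set of error vectors that lead it along $d$. For each fixed $h$, applying it to $\varepsilon_1,\varepsilon_2,\dots$ gives a rule allowed by Assumption 1. Validity applies to every pair consisting of $Q^h$ and this rule. Averaging over $h$ and using (S1),

$$
1-\alpha\le\sum_d\overline{\Pr}_d\Big(\varepsilon\in E_d,\ \sum_t\varepsilon_t\in F_d\Big)+\sum_d\frac{\ell_d}R+o(1).
$$

The windows are independent under $\overline{\Pr}_d$. By Lemma S2 and (S3), we may replace $\varepsilon$ by a Gaussian vector that is independent of $F_d$. The error is bounded in total variation, so it does not matter that $E_d$ depends on $n$.

After this replacement, the first sum equals $\mathcal G(\psi_n)$. By (S5), this is at most $\mathcal G^*(\ell)+o(1)$. Letting $n\to\infty$ and then $h_0\to\infty$ gives $\mathcal G^*(\ell)\ge1-\alpha$.

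**Sufficiency.** Let $\psi$ attain (5), with $\mathcal G(\psi)\ge1-\alpha$. For $\eta>0$, the functions $\psi_d^\eta=H_\eta\psi_d$ are feasible and Lipschitz, and $\mathcal G(\psi^\eta)\to\mathcal G(\psi)$ as $\eta\to0$. With $U$ an independent uniform variable, put

$$
C^\eta=\{\delta:U<\psi_D^\eta(M_n(\delta))\}.
$$

Then $E(|C^\eta|_n\mid\text{data})\le\ell_D$. By Lemma S1(b), the coverage is $E\psi_D^\eta(\sum_t\varepsilon_t)+o(1)$.

The functions $u_\nu$ built from $\psi^\eta$ are bounded and share a Lipschitz constant. Conditioning backward from window $K$ to window 1 and using Lemma S1(c), the coverage is at least $\mathcal G(\psi^\eta)-o(1)$. This holds uniformly over $\mathcal N_n(R)$ and over rules. A diagonal choice of $\eta_n\to0$ gives validity for every $R$. ∎

### S1.4 Proof of Corollary 1

We use the following fact about the normal density. If $0\le\psi\le1$ and $\int\psi\le2b$, then for $v>0$,

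$$
H_v\psi(0)\le2\Phi(b/\sqrt v)-1, \tag{S6}
$$

with equality only if $\psi=1_{[-b,b]}$ almost everywhere.

Suppose the Wald lengths are attainable, and let $\psi$ attain (5). The rule that always follows $d$ gives $H_{V_d}\psi_d(0)\ge1-\alpha$. By (S6), $\psi_d$ is the indicator of $[-z\sqrt{V_d},z\sqrt{V_d}]$.

Let $v_1=s_1^2(\pi^1)$ and $f_d=H_{V_d-v_1}\psi_d$. A Gaussian rule may commit to either of two paths $d,d'$ after the first window, so

$$
H_{v_1}\min(f_d,f_{d'})(0)\ge1-\alpha=H_{v_1}f_d(0)=H_{v_1}f_{d'}(0).
$$

Hence $f_d=f_{d'}$ almost everywhere. Integrating gives $V_d=V_{d'}$.

Conversely, suppose $V_d$ is constant and use the same indicators. All terms in each minimum (4) then agree, and $\mathcal G(\psi)=1-\alpha$. ∎

### S1.5 Proof of Theorem 3

**(a)** Let $c=z\sqrt{V_0}$, and write $\psi_0,\psi_1$ for the functions on $d_0,d_1$. As in Section S1.4, coverage $1-\alpha$ forces $\psi_0=1_{[-c,c]}$. Then

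$$
\mathcal G(\psi)=H_{s_1^2}\min(H_{s^2}\psi_0,\ H_{r^2s^2}\psi_1)(0),\qquad H_{s_1^2}H_{s^2}\psi_0(0)=1-\alpha .
$$

Both functions inside the minimum are continuous. So $\mathcal G(\psi)\ge1-\alpha$ if and only if

$$
H_{r^2s^2}\psi_1(m)\ge H_{s^2}\psi_0(m)\quad\text{for all }m. \tag{S7}
$$

Integrating (S7) gives $\ell\ge2c$. Evaluating it at $m=0$ and using (S6) gives $\ell/(2rs)\ge c/s$, that is, $\ell\ge2cr$.

If $r\le1$, the choice $\psi_1=H_{(1-r^2)s^2}\psi_0$ gives equality in (S7) and has integral $2c$. If $r>1$, take $\psi_1=1_{[-rc,rc]}$. The left side of (S7) is then $H_{s^2}\psi_0(m/r)$. This is at least the right side, because $H_{s^2}\psi_0$ is symmetric and decreasing in $|m|$. Theorem 2 completes the proof.

**(b)** Let $a_{n0}$ and $a_{n1}$ be the rejection probabilities on $d_0$ and $d_1$ given the first-window data, when the second window has law $Q_{n,2}$. As functions of those data, they do not depend on the law of the first window.

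Define $\tilde Q_n$ by keeping $Q_{n,2}$ and giving the first window the $\pi^1$-tilt of $P_1$ by

$$
-\sqrt n\,w_2\{\tau(Q_{n,2})-\tau(P_2)\}.
$$

This amount is bounded, so $\tilde Q_n\in\mathcal N_n(R')$ for a fixed $R'$. By construction, $\Delta(\tilde Q_n)=0$.

Consider the rule that changes the design exactly when $a_{n1}>a_{n0}$. Under $\tilde Q_n$, its rejection probability is

$$
E_{\tilde Q_n}a_{n0}+E_{\tilde Q_n}(a_{n1}-a_{n0})_+ .
$$

The first term tends to $\alpha$ by Lemma S1. Validity therefore forces the second term to zero. By contiguity, $E_{Q_n}(a_{n1}-a_{n0})_+\to0$ as well. Since $E_{Q_n}a_{n0}\to\Phi(\theta/\sqrt{V_0}-z_\alpha)$, the bound follows.

If $s'\le s$, reject on $d_1$ when

$$
M_n(0)+(s^2-s'^2)^{1/2}\zeta>z_\alpha\sqrt{V_0},
$$

with $\zeta$ independent of the data. By Lemma S1, the conditional rejection probabilities on the two paths differ by $o_p(1)$. This test is therefore valid and attains the bound.

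**(c)** We use a limiting form of the Neyman–Pearson lemma (van der Vaart, 1998, Chapter 15). Suppose the log-likelihood ratio of $Q_n'$ to $P$ converges in law under $P$ to $N(-\kappa^2/2,\kappa^2)$. If a test has rejection probability tending to $p\in(0,1)$ under $P$, then

$$
\liminf_n\Pr\nolimits_{Q'_n}(\text{reject})\ge\Phi\{\Phi^{-1}(p)-\kappa\}. \tag{S8}
$$

Suppose that, along a subsequence, the rejection probability under $P$ on $d_1$ tends to $p>0$. Validity gives $p\le\alpha$. Let $V_1=s_1^2+s'^2$ and $x>0$. Using the allocations of $d_1$, tilt the two windows by $-xs_1^2/V_1$ and $-xs'^2/V_1$. Then $\theta=-x$ and $\kappa=x/\sqrt{V_1}$. By (S8) and part (b),

$$
\Phi^{-1}(p)-x/\sqrt{V_1}\le-z_\alpha-x/\sqrt{V_0}.
$$

This is false for large $x$, because $V_1>V_0$. So the rejection probability on $d_1$ tends to zero under $P$, and by contiguity under $Q_n$.

**(d)** Let $F=\{\sqrt n\,w_1\hat\tau_1\le x_0\}$ and $c=z_\alpha\sqrt{V_0}$. Using the allocations of $d_1$, tilt the first window by $x$ and the second by $-x$. This law satisfies $\Delta=0$. Under the stated rule, the rejection probability is

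$$
\Pr\nolimits_{d_0}(\text{reject})-\Pr\nolimits_{d_0}(F,\text{reject})+\Pr\nolimits_{d_1}(F,\text{reject}).
$$

The first term tends to $\alpha$. With $\zeta,\zeta'$ independent standard normal variables, validity and Lemma S1 give

$$
\begin{aligned}
\limsup_n\Pr\nolimits_{d_1}(F,\text{reject})
&\le\Pr(x+s_1\zeta\le x_0,\ s_1\zeta+s\zeta'>c)\\
&\le\Phi\Big(\frac{x_0-x}{s_1}\Big)\Phi\Big(\frac{x_0-x-c}s\Big).
\end{aligned}
$$

As $x\to\infty$, the logarithm of this bound is $-\{1+o(1)\}\,x^2(s_1^{-2}+s^{-2})/2$.

Suppose $\Pr_{P,d_1}(F,\text{reject})\to p>0$ along a subsequence. Then $p\le\Phi(x_0/s_1)<1$. Apply (S8) to the event $\{F,\text{reject}\}$, with $\kappa^2=x^2(s_1^{-2}+s'^{-2})$. It gives a lower bound whose logarithm is $-\{1+o(1)\}\,x^2(s_1^{-2}+s'^{-2})/2$.

Since $s'>s$, the two bounds are incompatible for large $x$. Hence $\Pr_{P,d_1}(F,\text{reject})\to0$, and contiguity gives the same limit under $Q_n$. ∎

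### S1.6 A rearrangement lemma

**Lemma S3.** *Let $0\le\psi_l\le1$ and $\int\psi_l\le\ell_l$ for $l=1,\dots,L$. Define $u_L=\psi_L$ and*

$$
u_l=\min(\psi_l,H_{v_{l+1}-v_l}u_{l+1})\qquad(l<L).
$$

*Then $H_{v_1}u_1(0)\le\Gamma(v,\ell)$, with equality when $\psi_l=u_l^*$.*

**Proof.** For a set $E$ of finite measure, let $E^\#$ be the centered interval of the same measure. Let $u^\#$ be the symmetric decreasing rearrangement of $u\ge0$. For a symmetric decreasing function $f$, write $u\prec f$ if

$$
\int_Eu\le\int_{E^\#}f\quad\text{for every }E.
$$

Equivalently, $u^\#$ has no more mass than $f$ on any centered interval. A bounded symmetric decreasing function $g\ge0$ is a mixture of indicators of such intervals. So $u\prec f$ implies

$$
\int ug\le\int u^\#g\le\int fg. \tag{S9}
$$

The Riesz inequality states that $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when three nonnegative functions are replaced by their rearrangements (Lieb and Loss, 2001, Theorem 3.7). The operator $H_v$ preserves the class of symmetric decreasing functions. If $u\prec f$, the Riesz inequality and (S9) give

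$$
\int_EH_vu\le\int u^\#\,H_v1_{E^\#}\le\int f\,H_v1_{E^\#}=\int_{E^\#}H_vf .
$$

Thus $H_vu\prec H_vf$.

We now show that $u_l\prec u_l^*$ by backward induction. For $l=L$, this is the bound $\int_E\psi_L\le\min(|E|,\ell_L)$. If it holds for $l+1$, then $H_{v_{l+1}-v_l}u_{l+1}\prec f_l$, and

$$
\int_Eu_l\le\min\Big(\ell_l,\int_{E^\#}f_l\Big)=\int_{E^\#}u_l^* .
$$

The last equality follows from the definition of $b_l$ in (1).

Applying (S9) with the $N(0,v_1)$ density proves the inequality. If $\psi_l=u_l^*$, then $u_l=u_l^*$ for all $l$, because $u_l^*\le f_l$. ∎

Lemma S3 expresses $\Gamma$ as a maximum over $\psi$, so $\Gamma$ is nondecreasing in $\ell$. Scaling $\psi$ gives the first relation below, and Brownian scaling gives the second:

$$
\Gamma(v,\kappa\ell)\ge\kappa\,\Gamma(v,\ell)\quad(0<\kappa\le1),\qquad
\Gamma(a^2v,a\ell)=\Gamma(v,\ell)\quad(a>0). \tag{S10}
$$

### S1.7 Proof of Theorem 4

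**(a)** In (S4), restrict attention to rules that follow $d_K$ through some window $t$ and then commit to $d_t$. Given the error so far, the coverage after committing is $H_{V_{d_t}-v_t}\psi_{d_t}$. This function takes values in $[0,1]$ and has integral at most $\ell_{d_t}$.

The minimum over the restricted rules is given by the recursion in Lemma S3, which proves the inequality. In the closing case, $V_{d_t}=v_t$ and there are no other rules. The choice $\psi_{d_t}=u_t^*$ then gives equality.

**(b)** Extend $\ell(\cdot)$ by constants outside $[v_-,v_+]$. Choose $\kappa<1$ with $\kappa\Gamma^*(\ell)>1-\alpha$, and then $a>1$ with $\kappa a<1$. By uniform continuity, there is a grid $v_-=v_1<\dots<v_L=v_+$ such that

$$
\kappa a\,\ell(v_l)\le\ell(v_{l-1})\qquad(l\ge2).
$$

Use (3) with grid points $a^2v_l$ and lengths $\kappa a\,\ell(v_l)$. By (S10), the corresponding value of $\Gamma$ is at least $\kappa\Gamma^*(\ell)>1-\alpha$. By Lemma S1(b), $\Pr(\hat V>a^2v_+)\to0$. Theorem 1 now gives validity.

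The choice of grid also gives $E(|C^*|_n\mid\text{data})\le\ell(\hat V)$. Since $\hat V\to V_d$ on path $d$, it follows that $\Lambda_d(C^*)\le\ell(V_d)$.

**(c)** Choose a grid with $\Gamma(v,(\ell(v_t))_t)<1-\alpha$. Take $K=L$, $w_t=1/L$, $J=3$ and no covariates. Let $p>0$ be small. In window $t$, let each potential outcome equal $\pm\sigma_t$ with equal probabilities, where

$$
\sigma_t^2=Lp\,(v_t-v_{t-1})/2 .
$$

On $d_K$, let $\pi_j=\pi_k=p$ throughout. Then $s_t^2=v_t-v_{t-1}$.

Let $d_t$ switch to $\pi_j=\pi_k=1/2$ after window $t$, as in Section 2.2. This trial is ratio-only, and

$$
V_{d_t}=v_t+2p(v_L-v_t)\in[v_-,v_+].
$$

As $p\to0$, we have $\ell(V_{d_t})/\ell(v_t)\to1$. By part (a) and (S10), $\mathcal G^*<1-\alpha$ for small $p$. Theorem 2 shows that the lengths are unattainable.

If instead $d_t$ closes the comparison after window $t$, then $V_{d_t}=v_t$, and part (a) applies directly. ∎

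### S1.8 Proof of Corollary 2

**Upper bound.** Fix $\eta>0$ and $\kappa\in(1-\alpha,1)$, and put $x=(1+\eta)\sqrt{2\log\log\rho}$. On any grid in $[1,\rho]$, use $\psi_l(m)=\kappa I(|m|\le x\sqrt{v_l})$ in Lemma S3. For $\ell(v)=2\kappa x\sqrt v$, this gives

$$
\Gamma^*(\ell)\ge\kappa\Pr\Big\{\sup_{1\le v\le\rho}|B(v)|/\sqrt v\le x\Big\}.
$$

The right side tends to $\kappa$ by the law of the iterated logarithm. By Theorem 4(b), $c_\alpha(\rho)\le\kappa x$ for large $\rho$.

**Lower bound.** Take $L=\lfloor\log\rho/(2\log\log\rho)\rfloor$ and $v_l=L^{2(l-1)}$. For large $\rho$ the grid lies in $[1,\rho]$, and $\log L\sim\log\log\rho$.

The variables $\zeta_l=B(v_l)/\sqrt{v_l}$ form a stationary Gaussian autoregression with coefficient $1/L$. Their Kullback–Leibler divergence from independent standard normal variables is

$$
-\tfrac12(L-1)\log(1-L^{-2})\to0 .
$$

By Pinsker's inequality, we may treat them as independent, at a cost of $o(1)$ in total variation.

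Fix $\eta\in(0,1)$, put $x=\sqrt{2(1-\eta)\log L}$, and let $\varphi$ be the standard normal density. At each $l<L$, stop with probability

$$
I(|\zeta_l|\le x)\,\varphi(x)/\varphi(\zeta_l).
$$

The probability of reaching $L$ is $\{1-2x\varphi(x)\}^{L-1}$, which tends to zero. Given a stop at $l<L$, the variable $\zeta_l$ is uniform on $[-x,x]$. If $\int\psi_l\le2c\sqrt{v_l}$, the conditional mean of $\psi_l(B(v_l))$ is then at most $c/x$.

The recursion in Lemma S3 computes the minimum of $E\psi_l(B(v_l))$ over all rules for choosing the stopping index $l$, including randomized ones. Therefore

$$
\Gamma\big(v,(2c\sqrt{v_l})_l\big)\le c/x+o(1),
$$

uniformly in $c$. By Theorem 4(c), $c_\alpha(\rho)\ge\{1-\alpha-o(1)\}\,x$. Letting $\eta\downarrow0$ and $\kappa\downarrow1-\alpha$ completes the proof. ∎
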